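\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,enumerate,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Compactly supported polyharmonic splines\\ on lattice graphs with random nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On $\R^d$, $d\ge2$, no nonzero polyharmonic spline has compact support. On the lattice graph $\Z^d$ such splines exist, and we ask how much room they need. For random nodes of density $p$, either independent or stratified, we show that the smallest graph ball about a node that supports a spline of order $2m$ with a nonzero coefficient at that node has radius $(1+o(1))\,md/p$, in probability as $p\to0$. This is also the sharp radius for a local zeros lemma at a typical vertex, and for recovering a value of a discrete polyharmonic function from its values at the nodes. For independent nodes of any positive density, almost surely every spline is a locally finite sum of compactly supported splines.
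\end{abstract}

\section{Introduction}

Splines on graphs are used to interpolate data that are known on a subset of the vertices, called the nodes. Variational splines on graphs were introduced by Pesenson \cite{pesenson}. Ward, Narcowich and Ward \cite{wnw} developed the polyharmonic version, in which a spline is a function annihilated by a power $L^m$ of the Laplacian away from the nodes.

The search for local bases of these spaces has followed the Euclidean theory, where one has to settle for decay. Indeed, a polyharmonic spline on $\R^d$, $d\geq2$, is real analytic on the connected complement of its nodes, so it cannot have compact support unless it is zero. Accordingly, exponential decay of Lagrange functions is the main result of \cite{wnw}. The locally supported functions of \cite{fw} approximate the Lagrange functions, in the spirit of \cite{fhnww}, but in general they leave the spline space. The compactly supported filters of \cite{kd} on circulant graphs belong to a different notion of spline.

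Analyticity is no obstacle on a graph. This paper asks whether graph splines with scattered nodes have true analogs of B-splines, and how large their supports must be. The question is tied to the hypothesis under which decay is proved in \cite{wnw}. That hypothesis, \cite[Assumption 3.2]{wnw}, bounds a function that vanishes at the nodes by the values of its Laplacian within twice the fill distance. It is verified there for cycles and for certain graphs in which no two non-nodes are adjacent. As we shall see, an inequality of this kind at a vertex is equivalent to the existence of a compactly supported spline with that vertex as an additional node.

Our main result, Theorem \ref{thm:main}, answers the question on $\Z^d$, $d\ge2$, for independent or stratified random nodes of small density $p$. The required radius is asymptotic, in probability, to
\[
md/p .
\]
For example, with one random node in each cube of side $\ell$, the radius is about $md\,\ell^d$, although the fill distance is of order $\ell$. At this radius the number of nodes in a ball reaches the number of degrees of freedom of a polyharmonic function on the ball. The theorem says that this count is exact to leading order. In a smaller ball almost no value of such a function is determined by its values at the other nodes, and in a larger ball almost every value is.

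That some compactly supported spline exists follows by comparing volume with boundary, as in the Garden of Eden theorem for linear cellular automata \cite{cc}. Counting does not show that there is a sharp threshold, and for independent nodes in dimension one there is none. Sets that determine a discrete harmonic function in a finite domain are studied in \cite{rrw}. Buhovsky, Logunov, Malinnikova and Sodin \cite{blms} proved that a harmonic function on $\Z^2$ which is bounded on a $(1-\eps)$ portion of the lattice is constant, for a small absolute $\eps$. We extend one of their observations, on functions that vanish along diagonals, to higher order. In coding theory, sharp thresholds at the counting bound were obtained by Kudekar et al.\ \cite{kudekar} for codes with doubly transitive symmetry and rate converging to a number in $(0,1)$. Like them, we use the identity known as the area theorem, here \eqref{eq:area}. Our spaces have no such symmetry and their rate tends to zero, so sharpness has to come from the difference equation. We know of no earlier determination of this threshold, even for harmonic functions on $\Z^2$.

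The rest of this section fixes notation. Section \ref{sec:compact} relates compactly supported splines to zeros lemmas and local projectors. Section \ref{sec:rank} contains the rank estimates, and Section \ref{sec:main} deduces the main theorem. Examples follow in Section \ref{sec:examples}, and open questions in Section \ref{sec:discussion}. An algebraic lemma is proved in the appendix.

\subsection{Setting}

Fix integers $d\ge2$ and $m\ge1$. All constants may depend on them. The graph is $\Z^d$ with nearest-neighbor edges of weight and length one. We write $|x|$ for the $\ell_1$ norm, $B(v;r)=\{x\in\Z^d:|x-v|\le r\}$, and $B_r=B(0;r)$. For integers $n\geq0$, the cardinality $|B_n|$ is a polynomial in $n$ of degree $d$. The normalized Laplacian is
\[
Lf(x)=f(x)-\frac1{2d}\sum_{|y-x|=1}f(y).
\]
Thus $L^m$ is convolution with a symmetric kernel that is supported in $B_m$ and is nonzero at the points $\pm me_i$. A function $f:\Z^d\to\R$ is \emph{$m$-harmonic} if $L^mf=0$. We impose no growth conditions.

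A \emph{spline} of order $2m$ with nodes $X\subset\Z^d$ is a function $s$ such that $L^ms=0$ outside $X$. Its \emph{coefficient} at $v\in X$ is $L^ms(v)$. On a finite connected graph, this definition gives exactly the splines and coefficients of \cite{wnw}. A finitely supported spline on $\Z^d$ is also a spline on any sufficiently large discrete torus with the same nodes near its support.

\begin{definition}\label{def:nodes}
Let $0<p<1$, and let $\ell\ge1$ be an integer with $p\ell^d\le1$. Take the standard tiling of $\Z^d$ by cubes of $\ell^d$ vertices, and translate it uniformly at random. In each cube independently, with probability $p\ell^d$, place one node at a uniformly chosen vertex. We call the resulting set $X$ a \emph{random node set of density $p$}.
\end{definition}

The law of $X$ is translation invariant, and each vertex is a node with probability $p$. The case $\ell=1$ gives \emph{independent} nodes. The case $p=\ell^{-d}$ gives \emph{stratified} nodes, one in each cube.

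\subsection{Background: Rank and closure}

Let $C_c$ be the space of finitely supported functions on $\Z^d$. For a finite set $Z$, let $\rk Z$ be the dimension of the span of the point masses $\delta_x$, $x\in Z$, in the quotient $C_c/L^mC_c$. Put
\[
\rk(Y\mid Z)=\rk(Y\cup Z)-\rk Z,\qquad \cl Z=\{x\in\Z^d:\rk(\{x\}\mid Z)=0\}.
\]
The quantity $\rk(Y\mid Z)$ is increasing and subadditive in $Y$, and decreasing in $Z$. The algebraic dual of $C_c/L^mC_c$ is the space of $m$-harmonic functions. Hence $x\in\cl Z$ if and only if every $m$-harmonic function that vanishes on $Z$ vanishes at $x$.

Give each vertex an independent Poisson clock of rate one, and let $\Xi_t$ be the set of vertices whose clocks have rung by time $t$. These are independent nodes of density $1-e^{-t}$. For a finite set $A$ and a function $\psi$ on its subsets, write $\nabla_x\psi(W)=\psi(W\cup\{x\})-\psi(W)$. Then
\begin{equation}\label{eq:russo}
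\frac{d}{dt}\Ex\psi(\Xi_t\cap A)=\sum_{x\in A}\Ex\nabla_x\psi(\Xi_t\cap A).
\end{equation}
In particular, for finite $Z$,
\begin{equation}\label{eq:area}
\frac d{dt}\Ex\rk\big(Z\cup(\Xi_t\cap A)\big)=\sum_{x\in A}\Prob\big(x\notin\cl(Z\cup(\Xi_t\cap A))\big),
\end{equation}
so the expected rank is concave in $t$. Finally, if $W$ contains each element $x$ of a finite set independently with probability at most $t_x$, the Efron--Stein inequality gives
\begin{equation}\label{eq:es}
\Var\psi(W)\le\sum_x t_x\,\Ex\big(\nabla_x\psi(W)\big)^2 .
\end{equation}

\section{Compactly supported splines}\label{sec:compact}

We begin with the familiar fact that Newton polytopes add under multiplication.

\begin{lemma}\label{lem:extreme}
Let $0\ne g\in C_c$. Every extreme point of the convex hull of $\supp g+B_m$ belongs to $\supp L^mg$. In particular, if $\supp L^mg\subset B(v;R)$, then $\supp g\subset B(v;R-m)$.
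\end{lemma}
\begin{proof}
An extreme point has a unique representation $y+b$ with $y\in\supp g$ and $b\in B_m$, and $b$ is one of the points $\pm me_i$. So $L^mg(y+b)$ is a nonzero multiple of $g(y)$. If $\supp L^mg\subset B(v;R)$, convexity now gives $\supp g+B_m\subset B(v;R)$.
\end{proof}

Consequently
\begin{equation}\label{eq:ball}
\rk B_n=|B_n|-|B_{n-m}|=(md+o(1))\frac{|B_n|}{n},
\end{equation}
and for every node set $X$,
\begin{equation}\label{eq:dim}
\dim\{\text{splines supported in }B_{n-m}\}=|X\cap B_n|-\rk(X\cap B_n).
\end{equation}
Thus every node set of positive upper density carries nonzero compactly supported splines. The following quantity measures their size at a given vertex.

\begin{definition}
The \emph{footprint radius} $\cR(v)$ of $v\in\Z^d$ is the least integer $R$ such that $v\in\cl\big((X\setminus\{v\})\cap B(v;R)\big)$. It is infinite if there is no such $R$.
\end{definition}

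\begin{proposition}\label{prop:equiv}
For any node set $X$, vertex $v$ and integer $R$, the following are equivalent.
\begin{enumerate}[i)]
\item $\cR(v)\le R$.
\item There is a spline $g_v$ with nodes $X\cup\{v\}$ that is supported in $B(v;R-m)$ and has coefficient $1$ at $v$.
\item There is a constant $C$ such that $|f(v)|\le C\|L^mf\|_{\ell_2(B(v;R-m))}$ for every $f$ that vanishes on $X\setminus\{v\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Statements i) and ii) are equivalent by the definition of closure and Lemma \ref{lem:extreme}. Given ii), any $f$ as in iii) satisfies
\[
f(v)=\langle L^mg_v,f\rangle=\langle g_v,L^mf\rangle,
\]
so iii) holds with $C=\|g_v\|_{\ell_2}$. Given iii), let $f$ be $m$-harmonic and zero on $(X\setminus\{v\})\cap B(v;R)$. Applying iii) to $f1_{B(v;R)}$ yields $f(v)=0$, which proves i).
\end{proof}

When $m=1$ and the fill distance is $h$, \cite[Assumption 3.2]{wnw} applied to a single non-node $v$ is statement iii) with $R=2h+1$.

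\subsection{Local projectors}

The functions $g_v$ provide an analog of the local spline projectors of de Boor and Fix \cite{dbf}.

\begin{proposition}\label{prop:proj}
Suppose that $\cR(v)<\infty$ for all $v\notin X$, and that each vertex lies in only finitely many of the balls $B(v;\cR(v))$, $v\notin X$. Then there is a locally finite family of compactly supported splines $M_x$, $x\in\Z^d$, such that every spline $s$ satisfies
\begin{equation}\label{eq:expand}
s=\sum_{x\in\Z^d}s(x)M_x .
\end{equation}
If $\cR(v)\le R$ for all $v\notin X$, then $\supp M_x\subset B(x;R)$.
\end{proposition}
\begin{proof}
For $v\notin X$, choose $g_v$ as in Proposition \ref{prop:equiv} with radius $\cR(v)$, and define
\[
\mathcal Pf=f-\sum_{v\notin X}L^mf(v)\,g_v .
\]
The sum is locally finite. Since $L^mg_v=\delta_v$ outside $X$, the function $\mathcal Pf$ is a spline, and clearly $\mathcal P$ fixes every spline. Put $M_x=\mathcal P\delta_x$. Only vertices $v\in B(x;m)$ contribute to $M_x$, and the claims follow.
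\end{proof}

\section{Rank estimates}\label{sec:rank}

Our goal in this section is to show that a random subset of a ball has nearly the largest possible rank. Suppose that the nodes determine a substantial region of the ball. We show that a few more nodes then nearly span this region. On the other hand, an isoperimetric inequality shows that no region has appreciably less rank per vertex than the whole ball. We prove the inequality first.

\subsection{An isoperimetric inequality}

The independent sets in the next proof are in the spirit of the mixed monomial bases of \cite{ps}. The divergence computation is modeled on Gromov's transport proof of the isoperimetric inequality \cite{gromov}.

\begin{proposition}\label{prop:iso}
As $n\to\infty$, uniformly over $Z\subset B_n$,
\[
\rk Z\ge\frac{md}{n}|Z|-o(n^{d-1}).
\]
\end{proposition}
\begin{proof}
We construct a random set $I\subset B_n$ with $\rk I=|I|$ that contains each vertex away from the boundary with probability at least $(md-o(1))/n$.

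Let $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$, let $\Diamond\subset\R^d$ be its convex hull, and let $\xi$ be a standard Gaussian vector in $\R^d$. Define
\[
H(\zeta)=\Ex\max_{e\in\mathcal E}e\cdot(\zeta+\xi),\qquad U(z)=\sup_{\zeta\in\R^d}\big(z\cdot\zeta-H(\zeta)\big).
\]
The function $H$ is the Gaussian convolution of the norm $\|\cdot\|_\infty$. The second derivative of a norm in any direction is a nonzero positive measure, so $H$ is smooth with positive definite Hessian. Also $H(\zeta)\ge\|\zeta\|_\infty$. Hence $U$ is finite and convex on $\Diamond$. In the interior of $\Diamond$ the supremum is attained, $U$ is smooth, and $\nabla H(\nabla U(z))=z$.

The function $\Psi(x)=nU(x/n)+\xi\cdot x$ is convex on $n\Diamond$ and almost surely injective on $B_n$. For $y\in B_{n-m}$, let $T(y)$ be its maximizer on $B(y;m)$. By convexity, $T(y)\in y+m\mathcal E$. Put
\[
I=B_n\setminus T(B_{n-m}).
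\]
Suppose that $0\neq g\in C_c$ and $\supp L^mg\subset B_n$. Then $\supp g\subset B_{n-m}$. The maximizer of $\Psi$ on $\supp g+B_m$ has the form $T(y)$. It is also an extreme point of the convex hull of this set, so it lies in $\supp L^mg$ by Lemma \ref{lem:extreme}. Thus $L^mg$ is not supported in $I$, which proves that $\rk I=|I|$.

For $a\in\R^{\mathcal E}$, let
\[
\pi_e(a)=\Prob\big(a_e+\xi\cdot e>a_{e'}+\xi\cdot e'\text{ for all }e'\in\mathcal E\setminus\{e\}\big).
\]
This is the Gaussian measure of an intersection of half-spaces whose normals $e-e'$ are pairwise non-parallel. Its derivative with respect to the offset of one half-space is a multiple of the Gaussian integral over the corresponding face, and this integral is continuous in $a$ by dominated convergence. So $\pi_e$ is $C^1$. We have $\Prob(T(y)=y+me)=f_{e,n}(y/n)$, where
\[
f_{e,n}(z)=\pi_e\Big(\Big(\frac{U(z+me'/n)-U(z)}{m/n}\Big)_{e'\in\mathcal E}\Big).
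\]
On compact subsets of the interior of $\Diamond$, these functions converge in $C^1$ to $f_e(z)=\pi_e\big((e'\cdot\nabla U(z))_{e'}\big)$. Moreover,
\[
\sum_ef_{e,n}(z)=1,\qquad\sum_e f_e(z)\,e=\nabla H(\nabla U(z))=z .
\]
Taking the divergence of the second identity gives $\sum_ee\cdot\nabla f_e=d$. Fix $\eta>0$. Uniformly for $|x|\le(1-\eta)n$,
\begin{align*}
\Prob(x\in I)&\ge1-\sum_e\Prob\big(T(x-me)=x\big)\\
&=\sum_e\Big(f_{e,n}\Big(\frac xn\Big)-f_{e,n}\Big(\frac{x-me}n\Big)\Big)=\frac{md+o(1)}{n}.
\end{align*}
Therefore $\rk Z\ge\Ex|Z\cap I|\ge md|Z|/n-(C\eta+o(1))n^{d-1}$, and $\eta$ is arbitrary.
\end{proof}

\subsection{Propagation of zeros}\label{sec:rings}

Write $x=(x_1,x_2,x')$ and $x'=(x_3,x'')$, omitting coordinates that are absent when $d\le3$. Partition $\Z^d$ into the \emph{rings}
\[
\Gamma(j,x')=\{(x_1,x_2,x'):|x_1|+|x_2|=j\},\qquad j\ge0,\quad x'\in\Z^{d-2}.
\]
Order the rings lexicographically by $(j+|x'|,\,-|x''|,\,j)$, breaking ties arbitrarily. Let $\Gamma^-$ be the union of the rings that precede $\Gamma$. Each ball $B_r$ is the union of an initial segment, so for finite $Z$,
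\begin{equation}\label{eq:chain}
\rk(B_r\mid Z)=\sum_{\Gamma\subset B_r}\rk(\Gamma\mid Z\cup\Gamma^-).
\end{equation}

A ring with $j\ge2$ consists of four corners, where $x_1x_2=0$, and four \emph{sides}, one in each open quadrant. Fix an integer $k\ge m$. If $d\ge3$, consider only rings with $|x_3|>k$. After reflecting coordinates, we may assume that a given side has $x_1,x_2>0$, and that $x_3>k$ if $d\ge3$. Put
\[
z(s,i)=\begin{cases}(s,\;j+i-s),&d=2,\\ (s,\;j+i-s,\;x_3-i,\;x''),&d\ge3.\end{cases}
\]
The side is $\{z(s,0):0<s<j\}$. Its \emph{strip} is
\[
Q=\{z(s,i):j/3\le s\le2j/3,\ 0\le i\le k\},
\]
which has $k+1$ rows of equal size, indexed by $i$. We say that $Z$ \emph{blocks} the side if at least $m$ rows of $Q$ each contain at least $k+m$ points of $\cl Z$.

\begin{lemma}\label{lem:ring}
Every ring $\Gamma=\Gamma(j,x')$ satisfies $\rk(\Gamma\mid\Gamma^-)\le4m$. Moreover, there is $j_0=j_0(k)$ with the following property. If $j\ge j_0$, if $|x_3|>k$ in case $d\ge3$, and if $Z$ blocks all four sides of $\Gamma$, then $\rk(\Gamma\mid Z\cup\Gamma^-)=0$.
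\end{lemma}
\begin{proof}
If $j\le m$, then $|\Gamma|\le4m$. So let $j>m$, and let $f$ be $m$-harmonic and zero on $\Gamma^-$. We claim that if $f$ vanishes at $m$ consecutive points of each side, then $f$ vanishes on $\Gamma$. This implies the first assertion.

Let $y=(y_1,y_2,x')$ with $|y_1|+|y_2|=j-m$. A point of $B(y;m)$ either has norm less than $j+|x'|$, or is obtained from $y$ by moving coordinates away from zero. In the latter case it lies in $\Gamma$ if $x'$ is unchanged, and in $\Gamma^-$ otherwise. So the equation $L^mf(y)=0$ involves only values on $\Gamma$. For $y_1,y_2>0$ it reads
\[
\sum_{r=0}^m\binom mr f(y_1+r,\,y_2+m-r,\,x')=0 .
\]
This recurrence propagates $m$ consecutive zeros along the whole side, and the other sides are symmetric. The equation at $y=(j-m,0,x')$ then gives $f(j,0,x')=0$, and likewise for the other corners. This proves the claim.

For the second assertion, let $f$ also vanish on $Z$, and hence on $\cl Z$. Normalize a side as above and put $F_i(s)=f(z(s,i))$ for $-2m\le i\le k$ and $s\in J=\{1,\dots,j-2m\}$. If $i<0$, then $z(s,i)\in\Gamma^-$, so $F_i=0$. Let $E$ and $S$ be the forward shifts in $s$ and $i$ respectively, and let $N=1+E$. Suppose that $-m\le i\le k-m$ and $s\pm m\in J$.

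If $d=2$, the equation $L^mf(z(s,i))=0$ says that
\[
\Big(\big(N(S+E^{-1}S^{-1})-4\big)^mF\Big)_i(s)=0 .
\]
If $d\ge3$, let $y=z(s,i)-me_3$. Its first three coordinates are positive, and $|y|=j+|x'|-m$. All points of $B(y;m)$ lie in $\Gamma^-$, except possibly those of norm $j+|x'|$ with $x''$ unchanged. These are the points $y+a_1e_1+a_2e_2+a_3e_3$ with $a_1,a_2,a_3\ge0$ and $a_1+a_2+a_3=m$. Their weights in $L^mf(y)$ are proportional to the multinomial coefficients. Hence
\[
\big((NS+1)^mF\big)_i(s)=0 .
\]
In both cases Lemma \ref{lem:diag} applies. For $j\ge j_0(k)$, the interval $J'$ of that lemma contains all integers in $[j/3,2j/3]$. Since $Z$ blocks the side, $F_0$ vanishes on $J'$. The claim now gives $f=0$ on $\Gamma$.
\end{proof}

\subsection{The rank of a random set}

To use Lemma \ref{lem:ring}, we need the closure to occupy a positive proportion of a strip with high probability. A lower bound on the expected proportion suffices, provided that we add a few nodes.

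\begin{lemma}\label{lem:spread}
Let $\emptyset\neq Q\subset A$ be finite sets, let $0<\tau\le t$, and suppose that $\Prob(x\in\cl(\Xi_t\cap A))\ge\delta>0$ for all $x\in Q$. Then
\[
\Prob\Big(|Q\cap\cl(\Xi_{t+2\tau}\cap A)|<\tfrac12\delta|Q|\Big)\le\frac{32\,t}{\delta^2\tau^2|Q|}.
\]
\end{lemma}
\begin{proof}
Let $\Xi'$ be an independent copy of $\Xi$. Put $Q_w=\Xi'_w\cap Q$, $\sigma=\tau|Q|$, and $Y_u=\rk(Q_\tau\mid\Xi_u\cap A)$. Adding a vertex to $Q_\tau$ raises $Y_u$ by $0$ or $1$. Adding a vertex to $\Xi_u\cap A$ lowers it by $0$ or $1$. By \eqref{eq:russo} and \eqref{eq:es},
\[
\Var Y_u\le\sigma-u\frac d{du}\Ex Y_u .
\]
Since $0\le\Ex Y_u\le\sigma$, the mean value theorem gives $u\in[t,t+\tau]$ with $-\frac d{du}\Ex Y_u\le\sigma/\tau$. Fix this $u$. Then $\Var Y_u\le3t\sigma/\tau$.

Let $W_w=(\Xi_u\cap A)\cup Q_w$ and
\[
V=\int_0^\tau|Q\setminus\cl W_w|\,dw .
\]
By hypothesis, $\Ex V\le(1-\delta)\sigma$. The process $w\mapsto\rk W_w-\rk W_0$ is a counting process with intensity $|Q\setminus\cl W_w|$, and it equals $Y_u$ at time $\tau$. Hence $\Ex(Y_u-V)^2=\Ex V\le\sigma$, and
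\[
\Var V\le2\Var Y_u+2\sigma\le8t\sigma/\tau .
\]
If $|Q\cap\cl W_\tau|<\delta|Q|/2$, then $V>(1-\delta/2)\sigma$. By Chebyshev's inequality, this has probability at most $32t/(\delta^2\tau\sigma)$. Finally, $W_\tau$ is stochastically dominated by $\Xi_{t+2\tau}\cap A$.
\end{proof}

Write $\Xi_{t,R}=\Xi_t\cap B_R$ and $\theta(x;t,R)=\Prob(x\in\cl\Xi_{t,R})$. The function $\theta$ increases with $t$ and $R$, and translation invariance gives
\begin{equation}\label{eq:translate}
\theta(y;t,R+|x-y|)\ge\theta(x;t,R).
\end{equation}

\begin{proposition}\label{prop:saturate}
Fix $\eps,\delta\in(0,1)$. Suppose that $\eps\le nt\le1/\eps$, $v\in B_R$ and $\theta(v;t,R)\ge\delta$. Then, as $n\to\infty$ and uniformly in $v$, $t$ and $R$,
\[
\Ex\rk\big(B(v;\eps n)\bigm|\Xi_{t+\eps/n,\,R+\eps n}\big)=o(n^{d-1}).
\]
\end{proposition}
\begin{proof}
Let $A=B_{R+\eps n}$ and $Z=\Xi_{t+\eps/n}\cap A$. The ball $B(v;\eps n)$ is contained in $A$. By \eqref{eq:translate}, each of its vertices lies in $\cl(\Xi_t\cap A)$ with probability at least $\delta$. Using coordinates centered at $v$, divide this ball into $O(n^{d-1})$ rings.

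Fix $\beta>0$ and an integer $k\ge4m/\delta$. Discard the rings with $j<\beta n$, those with $j+|x'|>\eps n-k$, and, if $d\ge3$, those with $|x_3|\le k$. At most $C\beta n^{d-1}+Ckn^{d-2}$ rings are discarded.

Let $Q$ be the strip of a side of a remaining ring. Then $Q\subset B(v;\eps n)$, and $|Q|\ge k\beta n/4$ for large $n$. If $Z$ does not block this side, then for large $n$,
\[
|Q\cap\cl Z|\le\frac{m}{k+1}|Q|+(k+1)(k+m)<\tfrac12\delta|Q| .
\]
By Lemma \ref{lem:spread} with $\tau=\eps/(2n)$, this has probability at most $C'/(k\beta)$, where $C'$ depends only on $\eps$ and $\delta$. Lemma \ref{lem:ring} and \eqref{eq:chain} now give
\[
\Ex\rk(B(v;\eps n)\mid Z)\le C\Big(\beta+\frac kn+\frac{C'}{k\beta}\Big)n^{d-1}
\]
for all $n$ beyond a bound that depends only on $\eps,\delta,\beta,k$. Let $n\to\infty$, then $k\to\infty$, and then $\beta\to0$.
\end{proof}

We can now combine the two estimates.

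\begin{theorem}\label{thm:rank}
If $n\to\infty$ and $nt\to\lambda\in(0,\infty)$, then
\[
\Ex\rk(\Xi_t\cap B_n)=\big(\min\{\lambda,md\}+o(1)\big)\frac{|B_n|}n .
\]
\end{theorem}
\begin{proof}
The upper bound follows from $\rk Z\le|Z|$ and \eqref{eq:ball}. By monotonicity in $t$, it suffices to prove the lower bound when $t=\lambda/n$.

Fix a large integer $K$, and put $\eta=1/K$ and $\eps=\eta^2$. For $0\le i\le2K$ define
\[
t_i=\frac{\lambda+i\eps}n,\qquad R_i=(1+i\eps)n,\qquad W_i=\Xi_{t_i,R_i},
\]
and $D_i=\{x\in B_n:\theta(x;t_i,R_i)\ge\eta\}$. The sets $D_i$ are deterministic and increasing. So there is $i\le2K-2$ with $|D_{i+2}\setminus D_i|\le\eta|B_n|$. Put $D=D_i$ and $G=B_n\setminus D_{i+2}$, so that $|D|+|G|\ge(1-\eta)|B_n|$.

The set $D$ is covered by a bounded number of balls of radius $\eps n$ with centers in $D$. Proposition \ref{prop:saturate} therefore gives
\begin{equation}\label{eq:D}
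\Ex\rk(D\mid W_{i+1})=o(n^{d-1}).
\end{equation}
Consider the concave function $\phi(u)=\Ex\rk(D\cup(\Xi_u\cap G))$. Since $\Xi_{t_{i+1}}\cap G\subset W_{i+1}$,
\begin{align*}
\phi(t_{i+2})-\phi(t_{i+1})&\ge\Ex\rk(\Xi_{t_{i+2}}\cap G\mid D\cup W_{i+1})\\
&\ge\Ex\rk(\Xi_{t_{i+2}}\cap G\mid W_{i+1})-\Ex\rk(D\mid W_{i+1}).
\end{align*}
By \eqref{eq:area}, applied conditionally on the clocks up to time $t_{i+1}$, the first term in the last line equals
\[
\int_{t_{i+1}}^{t_{i+2}}\sum_{x\in G}\Prob\big(x\notin\cl(W_{i+1}\cup(\Xi_u\cap G))\big)\,du .
\]
The sets inside the closure are contained in $W_{i+2}$. By the definition of $G$, the integral is at least $(\eps/n)(1-\eta)|G|$. Using \eqref{eq:D} and concavity, we obtain $\phi'\ge(1-\eta)|G|-o(n^d)$ on $[0,t_{i+1}]$. Since $\phi(0)=\rk D$, Proposition \ref{prop:iso} yields
\begin{align*}
\phi(t_{i+1})&\ge\frac{md}n|D|+\frac\lambda n(1-\eta)|G|-o(n^{d-1})\\
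&\ge(1-\eta)^2\min\{\lambda,md\}\frac{|B_n|}n-o(n^{d-1}).
\end{align*}
On the other hand, \eqref{eq:D} gives
\[
\phi(t_{i+1})\le\Ex\rk(D\cup W_{i+1})\le\Ex\rk W_0+\Ex|W_{2K}\setminus W_0|+o(n^{d-1}).
\]
For large $n$ we have $\Ex|W_{2K}\setminus W_0|\le C(1+\lambda)\eta n^{d-1}$. Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\section{The footprint radius}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $m\ge1$ be fixed, and let $X$ be a random node set of density $p$, as in Definition \ref{def:nodes}. Let $p\to0$, with $\ell$ depending on $p$ in any admissible way.
\begin{enumerate}[i)]
\item We have $p\,\cR(0)\to md$ in probability. The same holds conditionally on $0\in X$.
\item If $pn\to\lambda\in(0,\infty)$, the expected dimension of the space of splines supported in $B_{n-m}$ is
\[
\big(\max\{0,\,1-md/\lambda\}+o(1)\big)\,p|B_n| .
\]
\end{enumerate}
\end{theorem}
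\begin{proof}
For $0<u\le1$, let $X^u$ be obtained by keeping each node independently with probability $u$. Let $\Xi$ be independent of $X^u$. We claim that for every position of the tiling and every $\tau\ge0$,
\begin{equation}\label{eq:compare}
\Ex\rk\big((X^u\cup\Xi_\tau)\cap B_n\big)\ge\Ex\rk(\Xi_{up+\tau}\cap B_n).
\end{equation}
To see this, replace $X^u\cap c$ by an independent copy of $\Xi_{up}\cap c$, one cube $c$ at a time. Condition on the set $W$ of all other points selected in $B_n$, including those of $\Xi_\tau$. Before the replacement, the expected contribution of $c$ to the rank is exactly $up\,|(c\cap B_n)\setminus\cl W|$. After it, the expected contribution is at most this number. This proves \eqref{eq:compare}.

Suppose that $pn\to\lambda$. Theorem \ref{thm:rank}, \eqref{eq:compare} and the trivial upper bounds give
\begin{equation}\label{eq:psi}
\psi(u):=\Ex\rk(X^u\cap B_n)=\big(\min\{u\lambda,md\}+o(1)\big)\frac{|B_n|}n .
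\end{equation}
This estimate also holds conditionally on the position of the tiling, uniformly in that position. Taking $u=1$ and using \eqref{eq:dim} proves ii).

For i), fix $\eps\in(0,1)$ and $\lambda>0$, and let $n=\lceil\lambda/p\rceil$. First suppose that $\lambda<md$, and put $\tau=md/n-p$. By \eqref{eq:compare} and Theorem \ref{thm:rank},
\begin{align*}
(p+\tau)|B_n|-o(n^{d-1})&\le\Ex\rk\big((X\cup\Xi_\tau)\cap B_n\big)\\
&\le p|B_n|+\tau\,\Ex|B_n\setminus\cl(X\cap B_n)| .
\end{align*}
Since $n\tau\to md-\lambda>0$, it follows that $\Ex|B_n\cap\cl(X\cap B_n)|=o(n^d)$. Any $x\in B_{\eps n}$ with $\cR(x)\le(1-\eps)n$ belongs to $\cl(X\cap B_n)$. By translation invariance,
\begin{equation}\label{eq:lower}
\Prob\big(\cR(0)\le(1-\eps)n\big)\to0 .
\end{equation}

Now suppose that $\lambda>md$. Let $c(x)$ be the cube containing $x$, and let $\cR'(x)\ge\cR(x)$ be the footprint radius of $x$ for the nodes $X\setminus c(x)$. Differentiating one cube at a time gives
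\[
\psi'(u)=p\sum_{x\in B_n}\Prob\big(x\notin\cl((X^u\setminus c(x))\cap B_n)\big),
\]
which decreases with $u$. By \eqref{eq:psi}, $\psi(1)-\psi(md/\lambda)=o(n^{d-1})$, so $\psi'(1)=o(n^{d-1})$. If $x\in B_{\eps n}$ and $\cR'(x)>(1+\eps)n$, then $x\notin\cl((X\setminus c(x))\cap B_n)$. Hence
\begin{equation}\label{eq:upper}
\Prob\big(\cR'(0)>(1+\eps)n\big)\le\frac{\psi'(1)}{p|B_{\eps n}|}\to0 .
\end{equation}
By \eqref{eq:lower} and \eqref{eq:upper}, both $p\,\cR(0)$ and $p\,\cR'(0)$ tend to $md$ in probability. Finally, the law of $\cR(0)$ given $0\in X$ is the law of $\cR'(0)$.
\end{proof}

The theorem has consequences at every fixed density.

\begin{corollary}
Let $X$ consist of independent nodes of any density $p\in(0,1)$. Almost surely, the only $m$-harmonic function that vanishes on $X$ is zero, and every spline has an expansion \eqref{eq:expand} in a locally finite family of compactly supported splines.
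\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}, there is $R_0$ such that for $R\ge R_0$ the nodes $\Xi_{2md/R}$ satisfy $\Prob(\cR(0)>R)\le1/2$. Write $p=1-e^{-t}$. The set $X$ stochastically dominates a union of $\lfloor tR/(2md)\rfloor$ independent copies of $\Xi_{2md/R}$. So for the nodes $X$,
\[
\Prob(\cR(v)>R)\le2^{-\lfloor tR/(2md)\rfloor},\qquad R\ge R_0 .
\]
Almost surely, therefore, every $\cR(v)$ is finite, which gives the first claim. By the Borel--Cantelli lemma, $\cR(v)\le|v|/2$ for all but finitely many $v$. Proposition \ref{prop:proj} gives the second claim.
\end{proof}

The radius can be made uniform over the lattice at the cost of a small proportion of additional nodes.

\begin{corollary}
Let $0<\eps<1$, let $p$ be sufficiently small depending on $\eps$, and put $R=(1+\eps)md/p$. Almost surely, a random node set $X$ of density $p$ can be enlarged to a set $X^+$, with $X^+\setminus X$ of upper density at most $\eps p$, so that the following hold.
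\begin{enumerate}[i)]
\item Splines with nodes $X^+$ have an expansion \eqref{eq:expand} with $\supp M_x\subset B(x;R)$ for all $x$.
\item There is a constant $C=C(R)$ such that, for every $V\subset\Z^d$ and every $f$ vanishing on $X^+$,
\[
\|f\|_{\ell_2(V)}\le C\|L^mf\|_{\ell_2(V+B_R)} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Let $n=\lceil md/p\rceil$ and $r=\lfloor\eps n/(2d)\rfloor$. For each $z\in r\Z^d$, add $\rk B_n-\rk(X\cap B(z;n))$ vertices of $B(z;n)$, chosen so that together with $X\cap B(z;n)$ they have $B(z;n)$ in their closure. Given the tiling, these numbers are bounded and finitely dependent, and by \eqref{eq:psi} their means are uniformly $o(n^{d-1})$. By the strong law of large numbers, the added vertices have upper density $o(n^{d-1})/r^d=o(p)$.

Every vertex $v$ is within distance $\eps n/4$ of some $z\in r\Z^d$. So for the nodes $X^+$, every $v\notin X^+$ satisfies $\cR(v)\le(1+\eps/4)n\le R$. Proposition \ref{prop:proj} gives i). Only finitely many patterns $(X^+-v)\cap B_R$ are possible, so the constant in Proposition \ref{prop:equiv} iii) can be chosen to depend only on $R$. Squaring that inequality and summing over $v\in V\setminus X^+$ gives ii).
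\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that the order of magnitude in Theorem \ref{thm:main} cannot be improved by choosing well-separated nodes carefully.

\begin{example}
Suppose that distinct nodes are at distance at least $q\ge2$, and that $\cR(v)\le R$ for all $v\notin X$, where $R$ is an integer. Then $R\ge cq^d$ for a constant $c>0$.

Indeed, by Lemma \ref{lem:extreme} the support of $L^mg_v$ has at least three points. So $B(v;R)$ contains two nodes, and $q\le2R$. Also $B_R\subset\cl(X\cap B_{2R})$. By \eqref{eq:ball} and a packing argument,
\[
c'R^{d-1}\le\rk B_R\le|X\cap B_{2R}|\le C(R/q)^d ,
\]
which gives the claim. In particular, on $\Z^d$ the inequality of \cite[Assumption 3.2]{wnw} fails for all node sets whose fill distance $h$ is at most a fixed multiple of $q$, once $h$ is large. Its radius $2h$ would have to be replaced by one of order at least $h^d$. This concerns only the hypothesis, and is not a counterexample to the decay of Lagrange functions.
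\end{example}

The next two examples show that neither randomness nor the condition $d\ge2$ can be dropped.

\begin{example}
Let $X=\ell\Z^d$ with $\ell\ge2$, and let $\cosh b=2-\cos(\pi/\ell)$. The function $\sin(\pi x_1/\ell)e^{bx_2}$ is harmonic and vanishes on $X$. (For $d=\ell=2$, this is Chelkak's example in \cite{blms}.) Permuting the coordinates shows that $\cR(v)=\infty$ at every non-node. If each node is moved to a random position in its cube, Theorem \ref{thm:main} shows that the typical radius becomes $(md+o(1))\ell^d$ as $\ell\to\infty$.
\end{example}

\begin{example}
On $\Z$, the $m$-harmonic functions are the polynomials of degree less than $2m$. Thus $\cR(v)$ is the distance from $v$ to the $2m$-th nearest other node. For independent nodes, $p\,\cR(0)$ converges in law to a Gamma distribution with shape $2m$ and rate $2$. The mean of the limit is still $md$, but the limit is not constant.
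\end{example}

\section{Discussion}\label{sec:discussion}

Polyharmonic splines on the lattice have a property that their Euclidean counterparts lack: for independent random nodes, they are generated by compactly supported elements. The size of the footprint explains why this property disappears in the continuum limit. If the nodes have spacing $\ell$, the footprint extends over about $md\,\ell^{d-1}$ node spacings.

Several questions remain. Our argument gives no useful bound on the norms of the functions $g_v$, and we do not claim that the generators $M_x$ are nonnegative, linearly independent or well conditioned. We have not determined the fluctuations of $\cR(0)$ about $md/p$. Finally, Lemma \ref{lem:spread} uses only general properties of rank, while Proposition \ref{prop:iso} and Lemma \ref{lem:ring} use the geometry of the nearest-neighbor lattice. It would be interesting to know on which other graphs the footprint radius is given by counting dimensions.

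\appendix
\section{Functions with zeros on diagonals}

Let $E$ and $S$ be the forward shifts in $s$ and $i$, acting on arrays $F_i(s)$, and let $N=1+E$. For harmonic functions on $\Z^2$, the polynomial structure in the first half of the following proof is \cite[Observation 2]{blms}.

\begin{lemma}\label{lem:diag}
For $k\ge m$ there is an integer $b=b(k,m)$ with the following property. Let $a\neq0$ and $c$ be real. Let $F_i$, $-2m\le i\le k$, be functions on an integer interval $J$, with $F_i=0$ for $i<0$. Suppose that
\begin{equation}\label{eq:planar}
\Big(\big(N(S+cE^{-1}S^{-1})-a\big)^mF\Big)_i(s)=0
\end{equation}
whenever $-m\le i\le k-m$ and $s\pm m\in J$. Let $J'$ be $J$ with $b$ points removed from each end. If $m$ of the functions $F_0,\dots,F_k$ each have at least $k+m$ zeros in $J'$, then $F_0=0$ on $J'$.
\end{lemma}
\begin{proof}
In expanded form, \eqref{eq:planar} is
\begin{equation}\label{eq:expanded}
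\sum_{0\le l\le r\le m}\binom mr\binom rl(-a)^{m-r}c^l\,E^{-l}N^rF_{i+r-2l}=0 .
\end{equation}
We first show by induction that $N^{i+m}F_i=0$ for $0\le i\le k$, except at a bounded number of points at the ends of $J$. Apply $N^i$ to \eqref{eq:expanded} with index $i-m$. The term $(r,l)=(m,0)$ is $N^{i+m}F_i$. Every other term is a multiple of a shift of $N^{i'+m+2l}F_{i'}$ with $i'<i$, and so it vanishes. The number of points lost at each step is bounded in terms of $k$ and $m$.

Note that
\[
N\big((-1)^sP(s)\big)=-(-1)^s\big(P(s+1)-P(s)\big).
\]
So for a suitable $b$, there are polynomials $P_i$ of degree less than $i+m$ such that $F_i(s)=(-1)^sP_i(s)$ for all $s$ within distance $m$ of $J'$. Redefine $F_i$ on all of $\Z$ by this formula, with $F_i=0$ for $i<0$. Since $J'$ has at least $k+m$ points, \eqref{eq:expanded} now holds for all $s$. By hypothesis, $P_i=0$ for $m$ values of $i\in\{0,\dots,k\}$.

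Suppose that $P_0\ne0$. Let $\kappa\ge0$ be the maximum of $\deg P_i-i$ over the nonzero $P_i$. Then
\[
N^{i+\kappa}F_i(s)=(-1)^s\gamma_i,\qquad0\le i\le k,
\]
for constants $\gamma_i$ that are not all zero. Apply $N^{i+\kappa}$ to \eqref{eq:expanded}. The terms with $l\ge1$ vanish by the definition of $\kappa$, leaving
\[
\sum_{r=0}^m\binom mr(-a)^{m-r}\gamma_{i+r}=0,\qquad0\le i\le k-m .
\]
Hence $a^{-i}\gamma_i$ is a polynomial in $i$ of degree less than $m$. It has $m$ zeros, so every $\gamma_i$ is zero. This contradiction shows that $P_0=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{dbf} C. de Boor and G. J. Fix. Spline approximation by quasiinterpolants. \emph{J. Approx. Theory}, 8:19--45, 1973.

\bibitem{blms} L. Buhovsky, A. Logunov, E. Malinnikova, and M. Sodin. A discrete harmonic function bounded on a large portion of $\Z^2$ is constant. \emph{Duke Math. J.}, 171:1349--1378, 2022. arXiv:1712.07902.

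\bibitem{cc} T. Ceccherini-Silberstein and M. Coornaert. The Garden of Eden theorem for linear cellular automata. \emph{Ergodic Theory Dynam. Systems}, 26:53--68, 2006.

\bibitem{fhnww} E. Fuselier, T. Hangelbroek, F. J. Narcowich, J. D. Ward, and G. B. Wright. Localized bases for kernel spaces on the unit sphere. \emph{SIAM J. Numer. Anal.}, 51:2538--2562, 2013.

\bibitem{fw} E. J. Fuselier and J. P. Ward. Locally supported, quasi-interpolatory bases for the approximation of functions on graphs. arXiv:2101.02256.

\bibitem{gromov} M. Gromov. Isoperimetric inequalities in Riemannian manifolds. Appendix I in V. D. Milman and G. Schechtman, \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}, Lecture Notes in Math. 1200. Springer, 1986.

\bibitem{kd} M. S. Kotzagiannidis and P. L. Dragotti. Splines and wavelets on circulant graphs. \emph{Appl. Comput. Harmon. Anal.}, 47:481--515, 2019.

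\bibitem{kudekar} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu, and R. Urbanke. Reed--Muller codes achieve capacity on erasure channels. \emph{IEEE Trans. Inform. Theory}, 63:4298--4316, 2017.

\bibitem{ps} P. Pedersen and B. Sturmfels. Mixed monomial bases. In \emph{Algorithms in Algebraic Geometry and Applications}, Progr. Math. 143, pages 307--316. Birkh\"auser, 1996.

\bibitem{pesenson} I. Pesenson. Variational splines and Paley--Wiener spaces on combinatorial graphs. \emph{Constr. Approx.}, 29:1--21, 2009.

\bibitem{rrw} A. Rubinstein, J. Rubinstein, and G. Wolansky. Determining sets for the discrete Laplacian. \emph{SIAM Rev.}, 49:315--324, 2007.

\bibitem{wnw} J. P. Ward, F. J. Narcowich, and J. D. Ward. Interpolating splines on graphs for data science applications. \emph{Appl. Comput. Harmon. Anal.}, 49:540--557, 2020. arXiv:1806.10695.

\end{thebibliography}

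\end{document}
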